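# The Optimal Sample Size for Blind Identification of Dependent Signals with Even Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to separate $n$ linearly mixed signals when independence is replaced by invariance of their joint distribution under sign changes. The mixture is square and noiseless, the samples are i.i.d., and the sources have sub-exponential tails. Their amplitudes may depend on one another in any way. Fix an even $d\ge4$, and suppose that the moments of order $d$ identify the sources with margin at least $\rho\in(0,1]$. Then about $n^{d/2}/(\rho\zeta)^2$ samples suffice to recover every source in polynomial time with root mean square error $\zeta\le1/10$. For large $n$, every method needs about this many in the worst case, whatever its running time.

**Key words and phrases:** Blind Identification, Dependent Sources, Sample Complexity, Sums of Squares.

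## 1 Introduction

In blind identification one observes

$$x(t)=A\,s(t),\qquad t=1,2,\ldots \tag{1}$$

and must recover the sources $s(t)\in\mathbf R^n$ without knowing the nonsingular matrix $A$. The classical theory assumes independent sources [2]. Chen and Chen [1] set two further goals: to do without independence, and to make the most of a small sample. They showed that two sources with even distributions can be separated by fourth-order moments, subject to nondegeneracy conditions.

The first goal has received much attention, because sources often have dependent amplitudes (see [3]-[5]). Mesters and Zwiernik [6] proved that a sign-invariant moment tensor identifies $A$ under a genericity condition. At order four, the numbers $\sum_bE(s_a^2s_b^2)$ must be distinct, which is also what the eigenvector method of [8] needs. Ribot, Seigal and Zwiernik [7] extended generic identifiability to pairwise mean independent sources. Both papers study estimators defined by nonconvex minimization.

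The second goal has been settled for independent sources with kurtoses bounded away from zero. Auddy and Yuan [9] showed that order $n/\zeta^2$ samples are necessary and sufficient for accuracy $\zeta$. They also showed that low-degree polynomial algorithms need about $n^2$ samples, and gave an efficient algorithm attaining that size. To our knowledge, no matching bounds in $n$ were known for sources with arbitrarily dependent amplitudes.

In this paper we obtain such bounds at every even order, with no genericity condition. At order four and fixed margin, the answer is $n^2/\zeta^2$ up to logarithms. Thus dependence raises the statistical cost by a factor of $n$. Yet at fixed accuracy our algorithm uses, up to logarithms, no more samples than low-degree methods already need under independence.

The method minimizes a Lyapunov function which measures how much a reflection changes the moments. The main step is an inequality for this function whose constant does not depend on $n$. It controls both the approximate minimizers and the sampling error. To extract the minimizers we adapt known devices: reweighting of pseudo-expectations [10], random contraction under a spectral bound [11], and concentration within a small subspace [12].

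The running time is polynomial with a large exponent. We do not propose the algorithm for practical use, and we report no simulations.

## 2 Main Results

Throughout, $n\ge2$ and $d\ge4$ is a fixed even integer. The letters $C,c$ denote positive constants depending only on $d$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

### 2.1 Model Assumptions

**Model E.** The $s(t)$ are independent copies of a vector $s$ such that

**E1:** $E(s_a^2)=1$, and $(\pm s_1,\ldots,\pm s_n)$ has the same distribution for all choices of signs;

**E2:** $E\exp(|s_a|/B)\le2$ for all $a$, where $B\ge4$.

Let $f=E(s^{\otimes d})$. A matrix $T$ acts on tensors by $T\cdot f=T^{\otimes d}f$. For a unit vector $v$ put

$$R_v=I-2vv^t,\qquad \Pi_vF=\tfrac12(F-R_v\cdot F),\qquad h(v)=\Pi_vf,\qquad g(v)=|h(v)|^2 .$$

The map $\Pi_v$ is an orthogonal projection, and $g$ is our Lyapunov function. By E1 it vanishes at the coordinate vectors $\pm e_a$. The *margin* $\rho(s)$ is the largest number such that

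$$|h(v)|\ge\rho(s)\min_{a,\pm}|v\pm e_a|\qquad\text{for all unit }v. \tag{2}$$

Let $L(u,v)$ be the operator on tensors obtained by applying $uv^t-vu^t$ to each slot in turn and summing. The *local margin* is

$$\sigma(s)=\min_{a\ne b}\delta_{ab},\qquad \delta_{ab}=|L(e_a,e_b)f|.$$

It is positive exactly when no pair of sources can be rotated continuously without changing $f$.

A matrix $W$ is a *$\zeta$-separator* if, after its rows are reordered and their signs adjusted, every row of $WA-I$ has norm at most $\zeta$. Equivalently, $y=Wx$ satisfies $E(y_a-s_a)^2\le\zeta^2$ for every $a$.

### 2.2 Theoretical Results

**Theorem 1** *Let $0<\rho\le1$ and $0<\zeta\le1/10$ be given. Suppose that $s$ satisfies Model E and $\rho(s)\ge\rho$. From*

$$\Big(B\log\frac n{\rho\zeta}\Big)^{C}\ \frac{n^{d/2}}{\rho^2\zeta^2} \tag{3}$$

*samples, Algorithm ALGO-R below finds a $\zeta$-separator with probability at least $0.9$, in time polynomial in $n$ and the number of samples.*

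**Theorem 2** *Let $n\ge C$, $0<\rho\le1$ and $0<\zeta\le1/10$. There is a source vector satisfying Model E with $B=4$ and $\rho(s)\ge\rho$ for which the following holds. Any estimator that finds a $\zeta$-separator with probability at least $1/2$ for every orthogonal $A$ needs at least*

$$\frac{c}{(\log n)^{d/2+1}}\ \frac{n^{d/2}}{\rho^2\zeta^2}$$

*samples, even if it knows the distribution of $s$.*

Evenness alone cannot always identify the sources. For example, if $n=2$ and $s_1,s_2$ are exchangeable, then $(s_1+s_2,s_1-s_2)/\sqrt2$ also satisfies E1. The local margin still suffices to list the possibilities.

**Theorem 3** *Replace the hypothesis $\rho(s)\ge\rho$ of Theorem 1 by $\sigma(s)\ge\rho$. With the same sample size, time and probability, ALGO-R outputs at most $n^C$ row vectors $w$, and for every $a$ one of them satisfies $|wA-e_a^t|\le\zeta$. Every output satisfies $|wA-u^t|\le\zeta$ for some unit vector $u$ with at most $C$ nonzero entries and $|h(u)|\le\rho\zeta$.*

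The next statement shows that positivity of the margin is simply identifiability.

**Proposition 4** *Under Model E, $\rho(s)>0$ if and only if the signed permutations are the only square matrices $T$ for which $Ts$ has identity covariance and a sign-invariant moment tensor of order $d$.*

### 2.3 Algorithm Design

We regard polynomials in $v$ as functions on the unit sphere. A *pseudo-expectation of degree $D$* is a linear functional $\tilde E$ on polynomials of degree at most $D$, with $\tilde E1=1$ and $\tilde EP^2\ge0$. It *satisfies* a constraint $G\ge0$ if $\tilde E(P^2G)\ge0$ whenever the degree permits. For fixed $D$, optimizing over these functionals is a semidefinite program of polynomial size.

The constants $D$ and $r$ below depend only on $d$, and $\varepsilon=c\rho\zeta$.

**Algorithm ALGO-R:**

**Step 1:** Divide the samples into three batches of size $N$. Let $\hat\Sigma$ be the average of $xx^t$ over the first batch, and put $z=\hat\Sigma^{-1/2}x$.

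**Step 2:** Let $\hat f,\hat f'$ be the averages of $z^{\otimes d}$ over the other two batches. Put $\hat g(v)=\langle\Pi_v\hat f,\hat f'\rangle$. Start with an empty list $\mathcal L$.

**Step 3:** Form the constraints $\hat g\le\varepsilon^2$ and $|v-\ell|^2\ge r^2$ for $\ell\in\mathcal L$. If no pseudo-expectation of degree $D$ satisfies them, go to Step 5.

**Step 4:** Apply the procedure of Lemma 5 to these constraints. Add the resulting vector to $\mathcal L$ and return to Step 3.

**Step 5:** For each $\ell\in\mathcal L$, seek a pseudo-expectation of degree $D$ satisfying $\hat g\le\varepsilon^2$ and $|v-\ell|^2\le r^2$. If there is one, output $(\tilde Ev)^t\hat\Sigma^{-1/2}$.

In the setting of Theorem 1, the vectors $\tilde Ev$ form $n$ nearly opposite pairs. One output from each pair gives the rows of $W$.

## 3 Proofs

Write $P\preceq P'$ if $P'-P$ agrees on the sphere with a sum of squares of polynomials of degree at most $C$. Pseudo-expectations of degree at least a constant $D_0$ respect all such relations used below. The relations can be added, and multiplied by sums of squares. We use two standard rules.

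* For polynomial vectors $y,y'$ and a constant matrix $M$, we have $\langle y,y'\rangle^2\preceq|y|^2|y'|^2$ and $|My|^2\preceq\|M\|^2|y|^2$.
* If a univariate polynomial $P$ of bounded degree is nonnegative on $[-1,1]$ and $|u|=1$, then $P(u^tv)\succeq0$. This follows from the Markov–Lukács theorem.

For a symmetric tensor $F$, let $F(v^k)$ be its contraction with $v$ in $k$ slots. Then $|F(v^{k+1})|^2\preceq|F(v^k)|^2$. Expanding $R_v^{\otimes d}$ gives

$$\langle\Pi_vF,F'\rangle=\sum_{k=1}^d(-2)^{k-1}\binom dk\langle F(v^k),F'(v^k)\rangle. \tag{4}$$

Let $\mathcal T_I$ be the space of tensors supported on tuples in which exactly the indices in $I$ occur an odd number of times. These spaces are orthogonal, and $\dim\mathcal T_I\le Cn^{(d-|I|)/2}$. By E1, $f\in\mathcal T_\emptyset$, so $L(e_a,e_b)f\in\mathcal T_{\{a,b\}}$. Consequently

$$|L(u,v)f|^2=\sum_{a<b}\delta_{ab}^2(u_av_b-u_bv_a)^2. \tag{5}$$

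For distinct $a,b,i$, the commutator of $L(e_a,e_i)$ and $L(e_i,e_b)$ is $L(e_a,e_b)$. These operators have norm at most $d$. Hence, for all indices,

$$\delta_{ab}\le d(\delta_{ai}+\delta_{ib}). \tag{6}$$

### 3.1 The Lyapunov Function

It is classical that two reflection symmetries of a tensor meet at one of finitely many angles, unless there is a continuous symmetry. We need a quantitative form of this fact. Let

$$\mathcal Z=\{\cos(\pi j/2k):1\le k\le d,\ j\in\mathbf Z\},$$

$$p(t)=t\prod_{z\in\mathcal Z,\ 0<z<1}(1-t^2/z^2),\qquad q(t)=(1-t^2)p(t),\qquad\theta(t)=1-q(t)/t.$$

The roots of $q$ are the points of $\mathcal Z$, and they are simple. Also $\theta(t)^2\le Ct^2$ on $[-1,1]$. We write $q(v)$ for the vector with entries $q(v_a)$.

**Lemma 1** *For unit vectors $u,v$, let $t=u^tv$ and $L=L(u,v)$, and let $G$ be the action of $R_uR_v$ on tensors. There are real polynomials $P_1,P_2$, depending only on $d$, such that*

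$$p(t)L=P_1(t,L)(G-G^{-1}),\qquad G-1=P_2(t,L)L.$$

*Proof.* Put $t=\cos\phi$. The operators $L$ and $G$ are simultaneously diagonalizable, with eigenvalues $x_k=ik\sin\phi$ and $e^{2ik\phi}$, $|k|\le d$. Both identities are trivial for $k=0$. Define $P_1(t,\cdot)$ and $P_2(t,\cdot)$ by Lagrange interpolation at the other $2d$ nodes $x_k$, with the respective values

$$\frac{p(\cos\phi)\,x_k}{2i\sin2k\phi},\qquad\frac{e^{2ik\phi}-1}{x_k}.$$

Their coefficients are rational in $e^{i\phi}$, even in $\phi$, and real for real $\phi$. So they are real rational functions of $t$. It remains to exclude poles.

At a complex $\phi$ with $\sin\phi\ne0$, the nodes are distinct, and $p(\cos\phi)$ cancels any zero of $\sin2k\phi$.

Near $\phi_0\in\pi\mathbf Z$, we have $e^{2ik\phi}=e^{\mu x_k}$, where $\mu=2(\phi-\phi_0)/\sin\phi$ is holomorphic and nonzero. We are then interpolating $p(\cos\phi)x/(2\sinh\mu x)$ and $(e^{\mu x}-1)/x$ at nodes tending to $0$. These functions are holomorphic near $(\phi,x)=(\phi_0,0)$, so their divided differences stay bounded. Thus the coefficients are polynomials in $t$. ∎

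**Lemma 2** *For every fixed unit vector $u$,*

$$\sum_{a,b}\delta_{ab}^2\,q(v_a)^2v_b^2\preceq Cg,\qquad\sigma(s)^2|q(v)|^2\preceq Cg, \tag{7}$$

$$|h(v)-h(u)|^2\preceq C|L(u,v)f|^2. \tag{8}$$

*Proof.* The operator $L(u,v)$ is a signed sum of $2d$ maps, each of which contracts one slot with a unit vector and inserts another. Hence $|P_i(t,L)y|^2\preceq C|y|^2$ for polynomial tensors $y$. Since $2|h(v)-h(u)|=|(G-1)f|$, Lemma 1 gives (8).

Now take $u=e_a$. Since $R_u\cdot f=f$, we have $(G-G^{-1})f=4\Pi_{e_a}h(v)$. By Lemma 1 and (5),

$$p(v_a)^2\sum_b\delta_{ab}^2v_b^2\preceq C|\Pi_{e_a}h(v)|^2.$$

The operator $\sum_a\Pi_{e_a}$ acts on $\mathcal T_I$ as multiplication by $|I|\le d$. Summing over $a$ therefore loses no factor of $n$:

$$\sum_{a,b}\delta_{ab}^2\,p(v_a)^2v_b^2\preceq Cg.$$

Both parts of (7) follow, because $\sum_{b\ne a}v_b^2=1-v_a^2$ and $q^2\le(1-t^2)p^2\le p^2$ on $[-1,1]$. ∎

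Let $\mathcal V$ be the set of unit vectors with all entries in $\mathcal Z$. Its elements have at most $C$ nonzero entries, number at most $n^C$, and are at mutual distance at least $c$. For unit $v$,

$$|q(v)|\le c\quad\Longrightarrow\quad\operatorname{dist}(v,\mathcal V)\le C|q(v)|. \tag{9}$$

Indeed, rounding every entry to $\mathcal Z$ moves $v$ by at most $C|q(v)|$. The squared norm of the result lies in a discrete set depending only on $d$, so it must equal $1$.

**Lemma 3** *Let $r$ be a sufficiently small constant, $u\in\mathcal V$ and $|\ell-u|\le r$. If $\tilde E$ has degree at least $D_0$ and satisfies $|v-\ell|^2\le r^2$, then*

$$\sigma(s)^2\,\tilde E|v-u|^2+|h(u)|^2\le C\tilde Eg.$$

*Proof.* Put $\xi=v-u$. Since $u_a$ is a simple root of $q$,

$$\xi_a^2\preceq Cq(v_a)^2+C\xi_a^4\preceq Cq(v_a)^2+C\xi_a^2|\xi|^2.$$

Let $\omega$ be $1$ or $v_b^2$. The constraint gives $\tilde E(\omega\xi_a^2|\xi|^2)\le4r^2\tilde E(\omega\xi_a^2)$. For small $r$ we obtain

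$$\tilde E(\omega\xi_a^2)\le C\tilde E(\omega\,q(v_a)^2).$$

With $\omega=1$, (7) bounds the first term of the lemma. Next, $L(u,v)=-L(\xi,v)$, so (5) and (8) give

$$|h(u)|^2\preceq2g+C\sum_{a,b}\delta_{ab}^2\xi_a^2v_b^2.$$

Now use $\omega=v_b^2$ and (7). ∎

We fix such an $r$, with $2r$ smaller than the minimum distance in $\mathcal V$.

*Proof of Proposition 4.* Let $\rho_0$ be the minimum of $\sigma(s)$ and the numbers $|h(u)|$ for $u\in\mathcal V\setminus\{\pm e_a\}$. We claim that

$$c\rho_0\le\rho(s)\le C\rho_0. \tag{10}$$

By (8), $|h((e_a+e_b)/\sqrt2)|\le C\delta_{ab}$. Together with (2), this gives the upper bound.

For the lower bound, only vectors $v$ with $|h(v)|<c\rho_0$ need attention. By (7) and (9), such a $v$ is within $C|h(v)|/\sigma(s)\le r$ of some $u\in\mathcal V$. Lemma 3, applied to evaluation at $v$, gives $|h(u)|<\rho_0$. So $u$ is a coordinate vector, and (10) follows.

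A matrix $T$ has the properties in the proposition exactly when its rows are orthonormal zeros of $h$. If $\rho(s)>0$, it is therefore a signed permutation. If $\rho(s)=0$, the preceding argument supplies a non-coordinate zero $u$ of $h$, and $T=R_u$ has these properties. Should $R_u$ be a signed permutation, then $u=(\pm e_a\pm e_b)/\sqrt2$, and we take instead the rotation by $\pi/4$ in that plane. ∎

### 3.2 The Sampling Error

In this subsection we assume E1 and $|s_a|\le B$. Put

$$\gamma^2=n^{d/2}/N,$$

and assume $\gamma\le(B\log nN)^{-C}$. The symbol $\tilde O$ hides a factor $(B\log nN)^C$. Each random estimate below fails with probability at most $(nN)^{-C'}$, where $C'$ is as large a constant as we wish. Only $n^C$ estimates are used, so they hold simultaneously.

We need two published tools.

* **Matrix Bernstein inequality** [13], applied after truncation. Let $X$ be a random matrix of size at most $n^C$. Suppose that $\|X\|\le(nN)^C$ always, that $\|X\|=\tilde O(M)$ with the above probability, where $M\ge1$, and that $\|EXX^t\|+\|EX^tX\|=\tilde O(V)$. Then the centered average of $N$ copies has norm $\tilde O(\sqrt{V/N}+M/N)$.
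* **Hypercontractivity** [14, Chapter 9]. With the above probability, a polynomial of degree at most $d$ in independent random signs is at most $\tilde O(1)$ times its $L^2$ norm.

In particular, let $X=yy'^t$, where $y,y'$ have second moment matrices of norm $\tilde O(1)$ and squared lengths $\tilde O(n^k)$ and $\tilde O(n^m)$. If $k\le m$ and $n^k\le N$, the centered average has norm

$$\tilde O\big(\sqrt{n^m/N}\big). \tag{11}$$

Let $T$ be the inverse square root of the average of $ss^t$ over the first batch. Then $z=OTs$ for an orthogonal matrix $O$, and $\|T-I\|=\tilde O(\sqrt{n/N})$ by (11). For the analysis we choose coordinates in which $O=I$.

**Lemma 4** *With probability at least $0.99$,*

$$\pm(\hat g-g)\preceq g/2+\tilde O(\gamma^2).$$

*Proof.* Let $f+\Delta$ and $f+\Delta'$ be the averages of $s^{\otimes d}$ over the second and third batches. For a tuple $I$ of indices, write $s_I=\prod_{a\in I}s_a$, and similarly for $v_I$. Write $e_I$ for the corresponding list of coordinate vectors.

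*(a) Decomposition of contractions.* Fix $k$. Every tuple of $d-k$ indices can be reordered as $(J,J,I)$, where $J$ has length $j$, $I$ consists of $m$ distinct indices, and $k+m+2j=d$. For symmetric tensors it follows that

$$\langle F(v^k),F'(v^k)\rangle=\sum_J\langle F_J(v),F'_J(v)\rangle,\qquad F_J(v)=\big(w_{J,I}F(e_J,e_J,e_I,v^k)\big)_I.$$

The sum includes all lengths $j$, and the weights $w_{J,I}\in[c,C]$ account for multiplicities. Put $l=(k+m)/2=d/2-j$.

Let $S_k=I+E[s^{\otimes k}(s^{\otimes k})^t]$, and define

$$\alpha=S_k^{-1/2}s^{\otimes k},\qquad\nu(v)=S_k^{1/2}v^{\otimes k},\qquad\beta=(w_{J,I}s_J^2s_I)_I.$$

By E1, $E(v^ts)^{2k}$ contains only squared monomials, so $|\nu(v)|^2=1+E(v^ts)^{2k}\preceq\tilde O(1)$. We have $\|E\alpha\alpha^t\|\le1$. Also $\|E\beta\beta^t\|=\tilde O(1)$, since entries belonging to different sets $I$ are orthogonal. Finally, $|\alpha|^2=\tilde O(n^k)$ and $|\beta|^2=\tilde O(n^m)$.

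Let $M_J$ be the centered average of $\alpha\beta^t$, so that $\Delta_J(v)=M_J^t\nu(v)$. If $P$ is a fixed orthogonal projection of rank at most $n^k$, then $|P\beta|^2=\tilde O(n^k)$. This follows by conditioning on the amplitudes $|s_a|$ and applying hypercontractivity in an orthonormal basis of the range of $P$. For $k\le m$, (11) now gives

$$\|M_J\|=\tilde O\big(\sqrt{n^m/N}\big),\qquad\|M_JP\|=\tilde O\big(\sqrt{n^k/N}\big). \tag{12}$$

For $k\ge m$, equivalently $k\ge l$, we claim that

$$|\Delta(e_J,e_J,v^k)|^2\preceq\tilde O(n^l/N). \tag{13}$$

It suffices to treat $k=l$, and we use induction on $l$. The entries whose free indices are distinct are covered by (12) with $m=k$. If $l\le1$, there are no other entries. Otherwise the remaining entries contribute at most $C\sum_a|\Delta(e_J,e_J,e_a,e_a,v^l)|^2$, which by induction is $\preceq n\,\tilde O(n^{l-1}/N)$.

*(b) Products of errors.* We have $\pm\langle\Delta_J(v),\Delta'_J(v)\rangle\preceq\tilde O(n^l/N)$. For $k\ge m$ this follows from (13). For $k<m$, condition on the third batch and take $P$ in (12) to be the projection onto the row space of $M'_J$. This gives $\|M_JM_J'^t\|=\tilde O(n^l/N)$. There are $n^j$ tuples of length $j$, and $j+l=d/2$. Therefore

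$$\pm\langle\Delta(v^k),\Delta'(v^k)\rangle\preceq\tilde O(\gamma^2). \tag{14}$$

Next let $F$ be a symmetric tensor independent of $\Delta$. For $k<m$, let $P_J$ project onto the span of the values $F_J(v)$, which has dimension at most $n^k$. For $k\ge m$, let $P_J=I$. By (12) and (13), $\sum_J|P_J\Delta_J(v)|^2\preceq\tilde O(\gamma^2)$. Hence

$$\langle F(v^k),\Delta(v^k)\rangle^2\preceq\tilde O(\gamma^2)\,|F(v^k)|^2. \tag{15}$$

*(c) The cross term.* We claim that

$$\langle h(v),\Delta\rangle^2\preceq\tilde O(\gamma^2)\,g. \tag{16}$$

This does not follow from (15), because the terms of (4) can be large even where $g=0$. We use Lemma 2 to retain their cancellation.

Extend $h$ to a homogeneous polynomial of degree $2d$, and consider the coefficient of one monomial. By equivariance under sign changes, it lies in $\mathcal T_I$, where $I$ is the set of variables with odd exponent. It is determined by the restriction of $h$ to the at most $2d$ variables in the monomial. Its norm is therefore at most $C$ times the maximum of $|h|$ on the unit sphere in those variables. By (8), this is at most $C\sum_a\delta_{ab}$, where $a$ runs over those variables and $b$ is any one of them. Thus

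$$h(v)=\sum_m\sum_{I,K}v_K^2\,v_I\,\omega_{I,K}\,h_{I,K},\qquad h_{I,K}\in\mathcal T_I,\quad|h_{I,K}|\le C.$$

Here $m\le d$ is even, $I$ is a tuple of $m$ distinct indices, and $K$ is a tuple of length $d-m/2$ with first entry $k_1$. The weight $\omega_{I,K}$ is the sum of $\delta_{ak_1}$ over the entries $a$ of $(I,K)$.

Put $\theta_I=\prod_{a\in I}\theta(v_a)$, and split each term of $\langle h,\Delta\rangle$ by writing $1=\theta_I+(1-\theta_I)$.

The first part is $\langle h,\sum_I\theta_I\Delta^I\rangle$, where the sum is over sets of size at most $d$ and $\Delta^I$ is the component of $\Delta$ in $\mathcal T_I$. Every entry of $\Delta$ is $\tilde O(N^{-1/2})$, so $|\Delta^I|^2=\tilde O(\gamma^2)$. Also $\sum_I\theta_I^2\preceq C$. The square of this part is therefore $\preceq\tilde O(\gamma^2)g$.

In the second part $m\ge2$. Let $X_K$ be the tensor of order $m$ with entries $\langle h_{I,K},\Delta\rangle$, and with zeros at repeated indices. Regard it as a square matrix of size $n^{m/2}$. It is a centered average of matrices $X$ with entries

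$$\langle h_{I,K},s^{\otimes d}\rangle=\tilde O(n^{(d-m)/4}).$$

By E1, an entry of $EXX^t$ or $EX^tX$ vanishes unless its two index tuples form the same set. Bernstein's inequality thus applies with $V=n^{m/2}n^{(d-m)/2}=n^{d/2}$ and $M=n^{d/2}$. We obtain $\|X_K\|=\tilde O(\gamma)$, and so

$$X_K(y^1,\ldots,y^m)^2\preceq\tilde O(\gamma^2)\,|y^1|^2\cdots|y^m|^2. \tag{17}$$

For $I=(i_1,\ldots,i_m)$, telescoping gives

$$(1-\theta_I)v_I=\sum_{j=1}^m\Big(\prod_{t<j}\theta(v_{i_t})v_{i_t}\Big)\,q(v_{i_j})\prod_{t>j}v_{i_t}.$$

Fix $m$, $j$, and one position of $(I,K)$, whose entry we call $a$. The second part is a sum of at most $C$ expressions

$$\sum_Kv_K^2\sum_I\delta_{ak_1}\,y^1_{i_1}\cdots y^m_{i_m}(X_K)_I,$$

in which $y^j=q(v)$ and $(y^t_i)^2\preceq Cv_i^2$ for every $t$. For fixed $K$, the factor $\delta_{ak_1}$ depends on at most one index of $I$, so it can be absorbed into one of the vectors $y^t$. Since $\sum_Kv_K^2=1$, Cauchy–Schwarz and (17) bound the square of the expression by

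$$\tilde O(\gamma^2)\sum_K\sum_{i_1,\ldots,i_m}\delta_{ak_1}^2\,v_K^2\,q(v_{i_j})^2\prod_{t\ne j}v_{i_t}^2 .$$

By (6), $\delta_{ak_1}^2\le C(\delta_{ai_j}^2+\delta_{i_jk_1}^2)$. Summing out the unused indices leaves $\tilde O(\gamma^2)\sum_{i,b}\delta_{ib}^2q(v_i)^2v_b^2$. Now (7) proves (16).

*(d) Whitening.* Let $\|F\|_*=\max_{|v|=1}|F(v)|$. The tensors $f(e_a)$ are orthogonal and have at most $Cn^{d/2-1}$ nonzero entries each. Hence $\|f\|_*^2=\tilde O(n^{d/2-1})$. By (12) with $k=1$,

$$\|\Delta\|_*^2=\tilde O(n^{d-1}/N)=\tilde O(n^{d/2-1}).$$

Write $\hat f=T\cdot(f+\Delta)=f+\Delta+H$, and likewise $\hat f'=f+\Delta'+H'$. Then

$$\|H\|_*\le C\|T-I\|\,\|f+\Delta\|_*=\tilde O(\gamma).$$

So $|H(v^k)|^2\preceq\tilde O(\gamma^2)$ for $k\ge1$, and $|\Pi_vH|^2\preceq\tilde O(\gamma^2)$ by (4). The same holds for $H'$. Finally,

$$\hat g-g=\langle h,\Delta+\Delta'+\Pi_vH+\Pi_vH'\rangle+\langle\Pi_v(\Delta+H),\Delta'+H'\rangle.$$

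The square of the first term is $\preceq\tilde O(\gamma^2)g$. With either sign, that term is therefore $\preceq g/2+\tilde O(\gamma^2)$. With either sign, the second term is $\preceq\tilde O(\gamma^2)$ by (4), (14) and (15), since $H$ is independent of $\Delta'$ and $H'$ is independent of $\Delta$. ∎

### 3.3 Locating One Solution

The following procedure does not know the basis in which $q(v)$ is defined.

**Lemma 5** *Fix a small $\eta>0$. There is a constant $D=D(d,\eta)$ with the following property. Consider a system of at most $n^C$ polynomial constraints of degree at most $2d$, satisfied by some pseudo-expectation of degree $D$. Suppose that every pseudo-expectation of degree $D_0$ satisfying it has $\tilde E|q(v)|^2\le\eta^2/4$. Then a randomized polynomial-time procedure finds a unit vector $\ell$ such that $\tilde E|v-\ell|^2\le20\eta$ for some $\tilde E$ of degree $D_0$ satisfying the system. Its failure probability can be made smaller than any fixed inverse polynomial.*

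*Proof.* *Reweighting* $\tilde E$ by a polynomial $G$ means passing to $\tilde E(G^2\,\cdot)/\tilde EG^2$. This preserves the constraints and lowers the degree by $2\deg G$.

*First stage.* We construct a subspace $U$, starting with $U=0$. Let $Q$ project onto $U^\perp$, and choose $\tilde E$ of the current degree to minimize $\beta=\tilde E|Qv|^2$. While $\beta>\eta$, we shall lower $\beta$ by a constant, at the cost of one more dimension and two degrees.

Put $\pi_j=\tilde Ev_j^2$, ignoring indices with $\pi_j=0$, and define

$$S=\tilde E[(Qv)(Qv)^t],\qquad Y_j=\pi_j^{-1}\tilde E[v_j^2(Qv)(Qv)^t],\qquad y_j=(Y_j)_{jj}.$$

Substituting $v_j=q(v_j)+\theta(v_j)v_j$ in $\beta=\sum_j\tilde E[v_j(Qv)_j]$ and applying Cauchy–Schwarz gives

$$\beta\le\eta/2+C\Big(\sum_j\pi_jy_j\Big)^{1/2}.$$

Thus $\sum_j\pi_jy_j\ge5\kappa$, where $\kappa=c\eta^2$. Also $\sum_j\pi_j\operatorname{tr}Y_j=\operatorname{tr}S=\beta\le1$. Averaging with the weights $\pi_j$, we find a $j$ such that

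$$\operatorname{tr}Y_j-y_j+\frac{\kappa S_{jj}}{\pi_j}+\frac\kappa{n\pi_j}\le\beta-3\kappa. \tag{18}$$

In particular, $S_{jj}\le\pi_j/\kappa$ and $\pi_j\ge\kappa/n$.

Let $P$ be the spectral projection of $S$ for the eigenvalues at most $\lambda=4\pi_j/\kappa^3$. It commutes with $Q$. Since $|e_j-Pe_j|^2\le S_{jj}/\lambda\le\kappa^2/4$ and $\|Y_j\|\le1$, we have $\|PY_jP\|\ge y_j-\kappa$.

Put $b=PQv$ and $\Phi(X)=\lambda^{-1}\tilde E[(v^tXv)\,bb^t]$. For a unit vector $w$ and a unit tensor $F$ of order three,

$$\tilde E[(b^tw)F(b,v,v)]\le\big(\tilde E(b^tw)^2\big)^{1/2}\big(\tilde E|F(b,\cdot,\cdot)|^2\big)^{1/2}\le\lambda.$$

Equivalently, $\|\sum_{i,k}\Phi(e_ie_k^t)^2\|\le1$. If $X$ has independent standard Gaussian entries, then

$$\Phi(X)=\tfrac14\kappa^3X_{jj}\,PY_jP+\Phi',$$

with $\Phi'$ independent of $X_{jj}$. The matrix Gaussian series bound [13] gives $\Pr(\|\Phi'\|>t)\le2ne^{-t^2/2}$.

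Take $t=\sqrt{2\log4n}$. With probability at least $n^{-C(\eta)}$, both $\|\Phi'\|\le t$ and $X_{jj}\ge8t/\kappa^4$. A unit eigenvector $w$ for the largest eigenvalue of $\Phi(X)$ then satisfies $w^tPY_jPw\ge y_j-2\kappa$. Add $PQw$ to $U$. By (18), reweighting by $v_j$ shows that the new minimum is at most $\beta-\kappa$.

The procedure need not know $j$. There are at most $n$ candidates for $P$, and the factor $\lambda^{-1}$ does not affect $w$. It tries every candidate with polynomially many matrices $X$, solves the new program each time, and keeps the best result. After at most $1/\kappa$ steps it has a subspace $U$ of dimension $k\le1/\kappa$, with projection $P_U$, such that $\tilde E|P_Uv|^2\ge1-\eta$.

*Second stage.* By Cauchy–Schwarz, the sequence $\mu_i=\tilde E|P_Uv|^{2i}$ is log-convex. Hence $\mu_{i+1}\ge(1-\eta)\mu_i$. The average of $(\ell^tv)^{2i}$ over unit vectors $\ell\in U$ is $c_i|P_Uv|^{2i}$, where $c_{i+1}/c_i=(2i+1)/(2i+k)$. For $i=\lceil k/\eta\rceil$, the average of

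$$\tilde E\big[(\ell^tv)^{2i}\big((\ell^tv)^2-1+3\eta\big)\big]$$

is therefore at least $\eta c_i(1-\eta)^i>0$. Choose $\ell$ for which the expression is at least this large, put $t=\ell^tv$, and reweight by $t^i$. Now $\tilde E(1-t^2)\le3\eta$.

Choose the sign of $\ell$ so that $\tilde Et\ge0$, and reweight by $1+t$. Since $\tilde E(1+t)^2\ge1$ and $(1+t)^2(1-t)\preceq2(1-t^2)$, the result satisfies $\tilde E|v-\ell|^2\le12\eta$.

It thus suffices to minimize $\tilde E|v-\ell|^2$ for each $\ell$ in a $\sqrt\eta$-net of the unit sphere of $U$. The net has constant size, and the total loss of degree is constant. ∎

### 3.4 Proofs of Theorems 1 and 3

By (10), both hypotheses imply $\sigma(s)\ge c\rho$. We choose $\eta$ small in terms of $r$, and then the constant in $\varepsilon=c\rho\zeta$ small in terms of $\eta$.

We first reduce to bounded sources. Condition on $\max_a|s_a|\le CB\log(nNB)$ and rescale the coordinates to unit variance. This preserves E1. By E2, for large $C$ all samples obey the bound with probability at least $0.99$, and both $f$ and the scales change by at most $1/N$. So $\sigma(s)$ and the numbers $|h(u)|$ change by at most $C/N$, which is negligible compared with $\varepsilon$. By (10), the hypotheses are preserved up to constants.

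With the sample size (3), Lemma 4 gives

$$g/2-\varepsilon^2\preceq\hat g\preceq3g/2+\varepsilon^2,$$

and also $\|T-I\|\le\varepsilon$. In particular, $\hat g(\pm e_a)\le\varepsilon^2$. Every $\tilde E$ satisfying $\hat g\le\varepsilon^2$ has $\tilde Eg\le4\varepsilon^2$, and so $\tilde E|q(v)|^2\le\eta^2/4$ by (7). Thus Lemma 5 applies in Step 4.

Let $\ell$ be the vector it returns. Since $|q(\ell)-q(v)|^2\preceq C|\ell-v|^2$, we have $|q(\ell)|^2\le C\eta$. By (9), $\ell$ is within $r/8$ of an element $u(\ell)\in\mathcal V$. For any earlier $\ell'\in\mathcal L$,

$$r\le\big(\tilde E|v-\ell'|^2\big)^{1/2}\le\sqrt{20\eta}+|\ell-\ell'|.$$

Hence $|\ell-\ell'|>r/2$, and $u(\ell)\ne u(\ell')$. The loop therefore ends after at most $|\mathcal V|\le n^C$ rounds.

When it ends, each $\pm e_a$ is within $r$ of some $\ell\in\mathcal L$, since otherwise evaluation at that point would satisfy the constraints. For this $\ell$ we have $u(\ell)=\pm e_a$, and the program in Step 5 is feasible.

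Whenever that program is feasible, Lemma 3 gives

$$|\tilde Ev-u(\ell)|\le C\varepsilon/\sigma(s),\qquad|h(u(\ell))|\le C\varepsilon.$$

The output $w$ satisfies $wA=(\tilde Ev)^tT$, so $|wA-u(\ell)^t|\le\zeta$. This proves Theorem 3.

Under the hypothesis of Theorem 1, every non-coordinate $u\in\mathcal V$ has $|h(u)|\ge c\rho>C\varepsilon$. There is then exactly one output for each of the $2n$ vectors $\pm e_a$, and no other. This proves Theorem 1.

We have described the semidefinite programs as solved exactly, but inverse polynomial precision suffices. Relax each positivity condition to $\tilde E(P^2G)\ge-\tau\int P^2$, with the integral over the sphere. If $\sum P_i^2=F$, then $\sum\int P_i^2=\int F$. So every inequality used above changes by at most $\tau$ times a polynomially bounded factor. Each call to Lemma 5 involves a bounded number of reweightings, each of mass at least $c/n$, and it is enough to enlarge $\tau$ by a factor $Cn$ at each one. The ellipsoid method solves these relaxed programs in polynomial time. ∎

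### 3.5 Proof of Theorem 2

We begin with a lower bound for margins. Put $j=d/2-1$. Let $\Gamma$ be a set of at most $C$ indices, and let $J$ be a tuple of $j$ distinct indices outside $\Gamma$. The $\Gamma\times\Gamma$ block of the matrix $f(e_J,e_J,\cdot,\cdot)$ is diagonal, with entries $Q^J_a=E(s_a^2s_J^2)$. Consider the same blocks of $h(u)$ and $L(e_a,e_b)f$. For unit $u$ supported on $\Gamma$ and $a,b\in\Gamma$, they give

$$|h(u)|^2\ge u_a^2u_b^2\sum_J(Q_a^J-Q_b^J)^2,\qquad\delta_{ab}^2\ge\sum_J(Q_a^J-Q_b^J)^2. \tag{19}$$

*The sources.* Let $m=\lceil\log_2n\rceil$, and let $\tau$ be uniform on $\{\pm1\}^m$. Choose distinct words $z_1,\ldots,z_n\in\{0,1\}^m$. Choose disjoint groups $G_1,\ldots,G_m$ of $\lfloor n/2m\rfloor$ indices each. Let $G_0$ consist of the remaining indices, with $1\in G_0$. Put $\kappa=C_1\rho\,(m/n)^{j/2}$ for a large constant $C_1$, and define

$$\lambda_a=1+\kappa z_a^t\tau\quad(a\in G_0),\qquad\lambda_a=1+\kappa z_a^t\tau+\tau_l/2\quad(a\in G_l,\ l\ge1).$$

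Given $\tau$, let the $s_a$ be independent centered Gaussians with variances $\lambda_a$. As $n\to\infty$, we have $\kappa m^2\to0$ uniformly in $\rho$. For large $n$, all $\lambda_a$ thus lie in $[1/4,2]$, and Model E holds with $B=4$.

*Their margin.* For $a\ne b$, write $\lambda_a-\lambda_b=y^t\tau$, and choose $l$ to maximize $|y_l|$. Then $|y_l|\ge\kappa$. For $J$ contained in $G_l\setminus\Gamma$,

$$Q_a^J-Q_b^J=E\Big[(y^t\tau)\prod_{i\in J}\lambda_i\Big]=\frac{y_l}2\Big[\Big(\frac32\Big)^j-\Big(\frac12\Big)^j\Big]+O(\kappa m^2|y_l|).$$

This has absolute value at least $\kappa/4$, and there are at least $c(n/m)^j$ such tuples. The nonzero entries of vectors in $\mathcal V$ are bounded away from zero. So (19) and (10) give

$$\rho(s)\ge c\kappa(n/m)^{j/2}\ge\rho.$$

*The mixing matrices.* Choose $e^{cn}$ unit vectors $w$ supported on $G_0\setminus\{1\}$, at mutual distance at least $1$. Let $A_w$ be the rotation by the angle $3\zeta$ from $e_1$ towards $w$. Each column of $A_w$ is within $3\zeta$ of the corresponding coordinate vector. The first columns of two such matrices differ by at least $\sin3\zeta>2\zeta$. Hence no matrix is a $\zeta$-separator for two different $A_w$.

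Let $\Lambda=\operatorname{diag}(\lambda_a)$. On $G_0$ it differs from the identity by at most $\kappa m$ in operator norm. Therefore

$$|A_w\Lambda A_w^t-\Lambda|\le C\kappa m\zeta.$$

Both covariance matrices have spectrum in $[1/4,2]$. So, given $\tau$, the Kullback–Leibler divergence of the law of $A_ws$ from that of $s$ is at most $C\kappa^2m^2\zeta^2$. Averaging over $\tau$ cannot increase it.

By Fano's inequality, the probability of identifying a uniformly chosen $w$ from $N$ samples is at most

$$\frac{CN\kappa^2m^2\zeta^2+\log2}{cn}.$$

For this to reach $1/2$ we need

$$N\ge\frac{cn}{\kappa^2m^2\zeta^2}\ge\frac{c\,n^{d/2}}{\rho^2\zeta^2m^{d/2+1}}.\qquad∎$$

**Example.** The bound (19) also shows that Theorem 1 covers sources excluded by the genericity condition of [6]. Take $d=4$ and

$$s_a=\epsilon_a\big(1+(\xi_a+\xi_{a+1})/4\big)^{1/2},$$

where the $\epsilon_a,\xi_a$ are independent random signs and the indices are cyclic. All the sums $\sum_bE(s_a^2s_b^2)$ coincide. For $a\ne b$, the moment $E(s_a^2s_b^2)$ is $17/16$ for neighbors and $1$ otherwise. For large $n$, every nonempty set $\Gamma$ of at most $C$ indices has an outside index adjacent to exactly one of its members. By (19) and (10), $\rho(s)\ge c$. These sources can therefore be separated in polynomial time from $n^2/\zeta^2$ samples, up to logarithmic factors.
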